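# Certificates for Markov Chains and Unambiguous Automata: Complete Proof Rules without Determinization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates allow the result of a probabilistic verification to be checked independently. Existing certificates for $\omega$-regular properties use deterministic or limit-deterministic automata, which can be doubly exponential in the size of an LTL formula. We show that for Markov chains this determinization is unnecessary. For an unambiguous Büchi automaton with $n$ states and a Markov chain on an arbitrary measurable space, we give sound and complete certificates for both lower and upper bounds on the acceptance probability. Lower bounds use $3n$ functions of the state and one function of a real variable. Upper bounds use $O(n^2)$ functions of the state and the time. Both rest on semidefinite constraints given by Lovász's theta body. For an LTL formula $\varphi$, we obtain certificates with $2^{O(|\varphi|)}$ functions, and we prove that every sound and complete local semialgebraic proof rule needs $2^{\Omega(|\varphi|)}$ functions in the worst case. For finite chains, certificates of the exact probability can be computed in polynomial time, which solves a problem left open by Baier, Chau, Drobitko, Jantsch and Klüppelholz. Finally, we show that quantitative model checking of probabilistic pushdown automata against unambiguous Büchi automata is in PSPACE.

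## 1 Introduction

Probabilistic model checking determines how likely a stochastic system is to meet a specification. A *certificate* turns the answer into a proof that a small checker can validate. Typically it assigns a few numbers to every state, and the checker compares the numbers of a state with those of its successors. For finite systems, certificates protect against faulty model checkers [7, 13]. For infinite systems, such as probabilistic programs, certificates in the form of *supermartingales* are a principal means of verification [1, 2, 16].

For $\omega$-regular specifications, these certificates live on the product of the system with a deterministic or limit-deterministic automaton. They therefore contain at least one function per automaton state. For LTL, this number is doubly exponential in the worst case [19, 27].

For merely *computing* probabilities in finite Markov chains, the blow-up is known to be avoidable. *Unambiguous Büchi automata* (UBAs) are singly exponential in the formula and can be analysed in polynomial time [6]. Baier, Chau, Drobitko, Jantsch and Klüppelholz [4] use UBAs to find minimal witnessing subsystems, but leave certification open. The difficulty is that the linear equations of the product do not determine the scale of their solution. The scale is fixed by *normalizers*, which come from an analysis of the recurrent components of the product and would themselves have to be certified. For infinite chains the difficulty is greater, since there need not be any recurrent components.

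This work replaces normalizers by a single convex constraint that depends only on the automaton. The constraint makes no reference to recurrence, so it applies to every Markov chain. It leads to proof rules that certify the exact probability, with no loss of an $\varepsilon$.

The results concern Markov chains, including those obtained from an MDP by fixing a scheduler. Proofs are given in the appendix.

**Contributions.**

- We give sound and complete certificates for lower bounds on the probability that a Markov chain with an arbitrary measurable state space is accepted by an $n$-state UBA. They consist of $3n$ functions of the state and one function of a real variable (Section 4).
- We give sound and complete certificates for upper bounds in the same generality, without complementing the automaton. They consist of $O(n^2)$ functions, which may also depend on the time (Section 5).
- We show that $2^{O(|\varphi|)}$ functions suffice for LTL, and that $2^{\Omega(|\varphi|)}$ are necessary for local semialgebraic rules (Section 6).
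- For finite chains, we compute certificates of the exact probability in polynomial time. For probabilistic pushdown automata, we place quantitative model checking against UBAs in PSPACE. The bound inherited from nondeterministic automata is EXPSPACE [12] (Section 7).

**Related work.** *Certificates for finite models* include Farkas certificates [13] and fixed-point certificates [7] for reachability. The work of [4] covers multi-objective $\omega$-regular queries in MDPs by means of deterministic Rabin automata.

*Supermartingale certificates* for $\omega$-regular properties use deterministic Streett automata [1, 2, 3] or limit-deterministic Büchi automata [16]. Closest to our completeness results is [3], which gives complete almost-sure rules and $\varepsilon$-complete quantitative rules for countable chains. Our progress condition, which forces visits to accepting states, is a variant of known termination rules. Nonincreasing progress functions occur in [23, 28], and our completeness argument for this condition adapts the construction in [22, 24]. Our main contribution is the treatment of nondeterminism in the automaton.

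*Unambiguous automata* are used for finite Markov chains in [6, 18]. Earlier singly exponential algorithms for LTL appear in [8, 9] and, for recursive Markov chains, in [12]. Indzhev and Kiefer [17] view the forward and backward state sets of an unambiguous automaton as the cliques and stable sets of a graph. We apply to this graph the theta body of [15, 20]. Our change of measure is a Doob transform, in the style of the spine technique for branching processes [21].

*Lower bounds by dimension* go back to the study of message spaces in mechanism design [25]. Our lower bound is an argument of this kind.

## 2 Preliminaries

**Notation.** For a finite set $Q$, a vector $x\in\mathbb R^Q$ and $X\subseteq Q$, let $x(X)=\sum_{q\in X}x(q)$. The indicator vector of $X$ is $\mathbf 1_X$. All functions on measurable spaces are assumed to be measurable.

**Unambiguous automaton.** A Büchi automaton $\mathcal A=(Q,\Sigma,\delta,I,F)$ has $n$ states $Q$, a finite alphabet $\Sigma$, a transition function $\delta\colon Q\times\Sigma\to2^Q$, initial states $I$ and accepting states $F$. A run is accepting if it visits $F$ infinitely often. The automaton is a *UBA* if every word has at most one accepting run from $I$.

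Let $L_q$ be the set of words accepted from $q$. We assume that every state is reachable and has $L_q\ne\emptyset$, since all other states can be deleted. Let $M_\sigma\in\{0,1\}^{Q\times Q}$ be the transition matrix of the letter $\sigma$.

A *reachable set* is a set $\delta(I,u)$ with $u\in\Sigma^*$. For $w\in\Sigma^\omega$, let $Y(w)=\{q\mid w\in L_q\}$. The *conflict graph* has vertices $Q$ and an edge $p\sim q$ whenever $p\neq q$ lie in a common reachable set. It is computed by a search through pairs of states.

**Lemma 1.** *Let $\mathcal A$ be a UBA.*

1. *On a finite word, there is at most one run from a given state, or from $I$, to a given state. On an infinite word, there is at most one accepting run from a given state.*
2. *Reachable sets are cliques of the conflict graph, and the sets $Y(w)$ are stable, i.e. contain no edge.*
3. *We have $\mathbf 1_XM_\sigma=\mathbf 1_{\delta(X,\sigma)}$ for reachable sets $X$, and $M_\sigma\mathbf 1_{Y(w)}=\mathbf 1_{Y(\sigma w)}$.*

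**Markov chain.** A Markov chain $\mathcal C=(S,P,\ell,\bar s)$ consists of a measurable space $S$, a Markov kernel $P$, a labeling $\ell\colon S\to\Sigma$ and an initial state $\bar s$. A path $s_0s_1\ldots$ generates the word $\ell(s_0)\ell(s_1)\ldots$. We write $\Pr_s$ and $\mathbb E_s$ for the chain started in $s$, and $\Pr_{\mathcal C}(\mathcal A)$ for the probability that the word generated from $\bar s$ is accepted.

For $g\colon S\times Q\to[0,\infty)$, the *product operator* is
$$(Bg)(s,q)=\sum_{q'\in\delta(q,\ell(s))}\int g(s',q')\,P(s,ds').$$
It is in general not stochastic. The *value function* is $v(s,q)=\Pr_s(L_q)$. Lemma 1 gives $v=Bv$ and $\Pr_{\mathcal C}(\mathcal A)=v(\bar s,I)$.

## 3 Overview

If $\mathcal A$ is deterministic, a lower bound on $v$ is certified by a function $x$ with $0\le x\le1$ and $x\le Bx$, together with a proof of progress towards $F$. For UBAs, this rule is unsound.

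**Example 1.** Let $\mathcal C$ have states $a$ and $b$, labeled by themselves, with all transition probabilities $1/2$. Let $\mathcal A$ have accepting states $q_{\sigma\tau}$ for $\sigma,\tau\in\{a,b\}$. The state $q_{\sigma\tau}$ reads $\sigma$ and moves to $q_{\tau a}$ and $q_{\tau b}$. With $I=\{q_{aa},q_{ba}\}$, the automaton accepts the words whose second letter is $a$.

We have $v(s,q_{\sigma\tau})=1/2$ if $s=\sigma$, and $0$ otherwise. The function $x=2v$ satisfies $x\le1$ and $x=Bx$, and progress is trivial. Nevertheless $x(\bar s,I)=1$, while $\Pr_{\mathcal C}(\mathcal A)=1/2$. The error is visible on the reachable set $\{q_{aa},q_{ab}\}$, to which $x(a,\cdot)$ assigns weight $2$.

**Step 1:** We demand that every reachable set has weight at most $1$. There can be exponentially many such sets, but all of them are cliques. On the other hand, $v(s,\cdot)$ is an average of indicator vectors of stable sets. The theta body contains all such averages, satisfies all clique inequalities, and has a semidefinite description of polynomial size.

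**Step 2:** For lower bounds, we use $x$ to define an ordinary Markov chain on $S\times Q$, the *spine*, which generates a path together with a single run. The progress condition ensures that this run is accepting. The constraint of Step 1 ensures that the law of the generated path, multiplied by $x(\bar s,I)$, is dominated by the law of $\mathcal C$.

**Step 3:** For upper bounds, we follow the weight of the current reachable set and certify that it tends to $1$ on accepted paths. This calls for a ranking function on the subset automaton. We show that the ranking function can be taken *affine* in the indicator vector of the subset, and that the theta body certifies its nonnegativity.

## 4 Certificates for Lower Bounds

We fix a Markov chain $\mathcal C$ and a UBA $\mathcal A$, and first isolate what is needed in Step 1.

**Definition 1 (Admissible set).** A convex set $K\subseteq\mathbb R^Q_{\ge0}$ is *admissible* if

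1. $\mathbf 1_Y\in K$ whenever $Y\subseteq Y(w)$ for some word $w$, and
2. $x(X)\le1$ for all $x\in K$ and all reachable sets $X$.

The *theta body* $\mathsf{TH}$ of the conflict graph consists of the vectors $x\in\mathbb R^Q$ for which there is a symmetric matrix $\Gamma$ with
$$\Gamma_{qq}=x(q)\ \text{ for all }q,\qquad \Gamma_{pq}=0\ \text{ for all }p\sim q,\qquad \begin{pmatrix}1&x^\top\\x&\Gamma\end{pmatrix}\succeq0 .$$

**Lemma 2 ([15, 20]).** *The set $\mathsf{TH}$ is convex and contains the indicator vectors of all stable sets. Its elements satisfy $0\le x(X)\le1$ for all cliques $X$. In particular, $\mathsf{TH}$ is admissible.*

**Definition 2 (Lower certificate).** Let $K$ be admissible. A *lower certificate* for $\lambda$ consists of functions $x,V,R\colon S\times Q\to[0,\infty)$ and a nonincreasing function $\eta\colon[0,\infty)\to(0,1]$ such that $x(\bar s,I)\ge\lambda$ and

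- **(L1)** $x(s,\cdot)\in K$ for all $s\in S$,
- **(L2)** $x\le Bx$,
- **(L3)** $BV\le V$ and $BR+x\cdot\eta(V/x)\le R$ at all pairs $(s,q)$ with $x(s,q)>0$ and $q\notin F$.

**Theorem 1 (Soundness and completeness).** *Let $\mathcal C$ be a Markov chain, $\mathcal A$ a UBA and $K$ an admissible set, for example $\mathsf{TH}$. Then $\Pr_{\mathcal C}(\mathcal A)\ge\lambda$ if and only if there is a lower certificate for $\lambda$.*

With $V=0$ and $\eta\equiv1$, condition (L3) becomes the linear ranking condition $BR+x\le R$. This special case is complete for finite chains. In general, the expected time until $F$ is visited may be infinite, and (L3) lets progress slow down where the supermartingale $V/x$ is large. For instance, that the symmetric random walk on $\mathbb N$ reaches $0$ is shown by $V(s)=s$, $R(s)=4(1-2^{-s})$ and $\eta(r)=2^{-r}$.

**Remark 1.** As in [4, 13], certificates induce witnesses. The proof of Theorem 1 shows that the accepted paths that stay in $\{s\mid x(s,\cdot)\ne0\}$ already have probability at least $\lambda$.

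## 5 Certificates for Upper Bounds

An upper bound is a lower bound for the complement language. However, complementing unambiguous automata requires superpolynomially many states, already on finite words [14]. We therefore certify upper bounds directly on $\mathcal A$, using two auxiliary notions.

**Payments.** Let $\mathbb T\subseteq\mathbb N$ be an infinite set of *ticks*. Every run carries a *status* in $\{0,1,2\}$, which is initially $0$. If the run has state $q$ and status $a$ at time $t$, its next status is
$$\mathrm{next}_t(q,a)=\begin{cases}1&\text{if }a=0\text{ and }q\in F,\\ (a+1)\bmod3&\text{if }a\ne0\text{ and }t\in\mathbb T,\\ a&\text{otherwise.}\end{cases}$$
Let $\mathrm{pay}_t(a)=1$ if $a=2$ and $t\in\mathbb T$, and $\mathrm{pay}_t(a)=0$ otherwise. An accepting run pays infinitely often. A run pays for a visit to $F$ only if it survives until the second tick after that visit.

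**Affine forms.** Let $f$ be an affine function of $z\in\mathbb R^Q$. Its *restriction to $q$* is obtained by substituting $z_q=1$, and $z_p=0$ for all $p\ne q$ not adjacent to $q$. We write $f\succeq_q0$ if this restriction equals $c\,(1-\langle y,z\rangle)$ for some $c\ge0$ and $y\in\mathsf{TH}$. This is a semidefinite constraint on the coefficients of $f$. By Lemma 2, it implies $f(\mathbf 1_X)\ge0$ for all cliques $X$ containing $q$.

**Definition 3 (Upper certificate).** An *upper certificate* for $\lambda$ consists of

- an infinite set of ticks $\mathbb T$,
- an invariant, i.e. measurable sets $S_t\subseteq S$ with $\bar s\in S_0$ and $P(s,S_{t+1})=1$ for all $s\in S_t$,
- a function $x\colon S\times Q\to[0,1]$ with $x(\bar s,I)\le\lambda$, and
- affine forms $\Phi_t(s,q,a)$ for $t\in\mathbb N$, $s\in S_t$, $q\in Q$ and $a\in\{0,1,2\}$.

These must satisfy, for all arguments,

- **(U1)** $x(s,\cdot)\in\mathsf{TH}$ and $Bx\le x$,
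- **(U2)** $\Phi_t(s,q,a)\succeq_q0$,
- **(U3)** $\Phi_t(s,q,a)-\Phi_t^+(s,q,a)-\mathrm{pay}_t(a)\,\bigl(1-\langle x(s,\cdot),z\rangle\bigr)\succeq_q0$.

Here $\Phi_t^+$ is the following form, whose coefficients are required to be given by absolutely convergent integrals:
$$\Phi_t^+(s,q,a)(z)=\sum_{q'\in\delta(q,\ell(s))}\int\Phi_{t+1}\bigl(s',q',\mathrm{next}_t(q,a)\bigr)(zM_{\ell(s)})\,P(s,ds').$$

**Theorem 2 (Soundness and completeness).** *Let $\mathcal C$ be a Markov chain and $\mathcal A$ a UBA. Then $\Pr_{\mathcal C}(\mathcal A)\le\lambda$ if and only if there is an upper certificate for $\lambda$.*

Apart from the ticks and the invariant, the certificate has $n+3n(n+1)$ real-valued functions of $(t,s)$. Intuitively, each payment costs the amount by which the weight of the current reachable set falls short of $1$, and $\Phi$ shows that the total expected cost is finite. Hence the shortfall vanishes on accepted paths. For LTL and for finite chains, the next two sections give upper bounds without the dependence on $t$.

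## 6 Certificates for LTL

Let $\varphi$ be an LTL formula. Its tableau automaton [5, Ch. 5] has one state for each *atom*, i.e. each consistent truth assignment to the subformulas. Adding the usual counter for generalized Büchi acceptance yields a UBA $\mathcal A_\varphi$ with $2^{O(|\varphi|)}$ states $(A,i)$. For this automaton no semidefinite constraint is needed. Let
$$K_\varphi=\Bigl\{x\ge0\ \Bigm|\ \sum\nolimits_A\max\nolimits_i x(A,i)\le1\Bigr\}.$$
This set is described by linear inequalities, with one auxiliary variable per atom.

**Theorem 3.** *The set $K_\varphi$ is admissible for $\mathcal A_\varphi$. Consequently, on every Markov chain, each valid bound $\Pr_{\mathcal C}(\varphi)\ge\lambda$ or $\Pr_{\mathcal C}(\varphi)\le\lambda$ has a certificate consisting of $\eta$ and $2^{O(|\varphi|)}$ functions of the state, subject to $2^{O(|\varphi|)}$ inequalities per state.*

We next show that the remaining exponential is necessary, even for finite chains and for a broad notion of proof rule.

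**Definition 4 (Local rule).** A *local rule of dimension $d$* consists of a semialgebraic set $\mathcal R_0$ and semialgebraic sets $\mathcal R_{\sigma,j}$ for all letters $\sigma$ and all $j\ge1$. A certificate for $\lambda$ on a finite chain is a map $f\colon S\to\mathbb R^d$ with $(f(\bar s),\lambda)\in\mathcal R_0$ such that every state $s$ with successors $s_1,\dots,s_j$ satisfies
$$\bigl(f(s),\,P(s,s_1),f(s_1),\ \dots,\ P(s,s_j),f(s_j)\bigr)\in\mathcal R_{\ell(s),j}.$$
The rule is *sound* for $\varphi$ if the existence of a certificate implies $\Pr_{\mathcal C}(\varphi)\ge\lambda$. It is *$\varepsilon$-complete* if a certificate exists whenever $\Pr_{\mathcal C}(\varphi)>\lambda$. Both conditions range over all finite chains with real transition probabilities.

Local rules can express polynomial inequalities, case distinctions, invariants, ranks and lexicographic orders. Definition 2 with $V=0$, $\eta\equiv1$ and $K=\mathsf{TH}$ or $K=K_\varphi$ is a sound and complete local rule of dimension $2n$.

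**Theorem 4.** *Let $\varphi_k=\bigwedge_{i=1}^k(\mathsf Xa_i\leftrightarrow\mathsf{XXX}a_i)$. Every local rule that is sound and $\varepsilon$-complete for $\varphi_k$ has dimension at least $2^k-1$.*

As $|\varphi_k|=O(k)$, the worst-case dimension of local rules for LTL is $2^{\Theta(|\varphi|)}$. Moreover, $\varphi_k$ has a UBA with $O(2^k)$ states, so the worst-case dimension for UBAs over arbitrary finite alphabets is $\Theta(n)$.

## 7 Certificates for Finite and Pushdown Models

**Finite chains.** If $S$ is finite, then $B$ is a matrix, and its positive entries define a graph on $S\times Q$. Let $B_D$ be the restriction of $B$ to $D\subseteq S\times Q$. Upper bounds now have a simpler certificate.

**Definition 5 (Finite upper certificate).** A *finite upper certificate* for $\lambda$ consists of a vector $x\ge0$ with $Bx\le x$ and $x(\bar s,I)\le\lambda$, and a rank $\rho\colon S\times Q\to\mathbb N$ that does not increase along edges. Each level set $D$ of $\rho$ must satisfy one of the following, and the required data are part of the certificate.

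1. $D$ is disjoint from $S\times F$.
2. There is a vector $W\ge0$ with $B_DW+\mathbf 1\le W$.
3. $D$ is strongly connected and contains $\{s\}\times X$ for a state $s$ and a clique $X$ with $x(s,X)\ge1$.

Strong connectivity is certified by forward and backward distances, as in the end component certificates used in [4].

**Theorem 5.** *Let $\mathcal C$ be a finite chain with $m$ transitions and rational probabilities, and let $\mathcal A$ be a UBA.*

1. *A finite upper certificate for $\lambda$ implies $\Pr_{\mathcal C}(\mathcal A)\le\lambda$.*
2. *A lower certificate and a finite upper certificate for $\lambda=\Pr_{\mathcal C}(\mathcal A)$ can be computed in polynomial time. The former has $K=\mathsf{TH}$, $V=0$ and $\eta\equiv1$, and includes the matrices $\Gamma$.*
3. *Given the conflict graph, both can be checked with $O(mn^2+|S|n^3)$ arithmetic operations.*

The checker does not solve any linear system on the product, and it does not have to trust a normalizer.

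**Pushdown models.** A *probabilistic pushdown automaton* (pPDA) has finitely many control states and stack symbols. A *head* $h=pZ$ consists of a control state and a top symbol. Each head has a label $\ell(h)$ and a rational distribution $\pi$ over rules $h\to p'\alpha$ with $|\alpha|\le2$. We assume, as usual, that the initial configuration is a head $h_0$ from which the stack is never emptied. The configurations form a countable Markov chain $\mathcal C$.

For pPDAs, lower certificates can be compressed to one vector per head. Their existence can then be expressed in the theory of the reals.

**Theorem 6.** *Given a pPDA, a UBA $\mathcal A$ and a rational $\lambda$, one can decide in polynomial space whether $\Pr_{\mathcal C}(\mathcal A)$ is smaller than, equal to or greater than $\lambda$.*

For nondeterministic Büchi automata, already the qualitative problem is EXPTIME-hard [12].

## 8 Conclusion

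We have given sound and complete certificates for arbitrary Markov chains and unambiguous Büchi automata. For LTL they are exponentially smaller in the worst case than certificates based on determinization, and their dimension is optimal among local rules up to a constant factor in the exponent.

It remains open whether upper certificates for general UBAs on infinite chains can be made independent of the time. It is also open whether polynomially many linear constraints can replace the semidefinite ones. For general infinite chains, our completeness theorems assert only the existence of certificates, and we have not studied their synthesis from templates.

## A General Facts

**Proof of Lemma 1.** Every state is reachable and accepts some word. Hence two runs violating (1) could be extended to two accepting runs from $I$ on the same word.

For (2), reachable sets are cliques by definition. If distinct states $p,q\in\delta(I,u)$ both accepted $w$, then $uw$ would have two accepting runs.

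For (3), the entries of $\mathbf 1_XM_\sigma$ count runs from $I$ to a given state, and those of $M_\sigma\mathbf 1_{Y(w)}$ count accepting runs from a given state. By (1), these numbers are $0$ or $1$. ∎

**Proof of Lemma 2.** The set $\mathsf{TH}$ is a projection of a convex set. For a stable set $Y$, take $\Gamma=\mathbf 1_Y\mathbf 1_Y^\top$. The semidefinite condition is equivalent to $\Gamma\succeq xx^\top$. For a clique $X$, this gives $x(X)=\mathbf 1_X^\top\Gamma\mathbf 1_X\ge x(X)^2$, so $0\le x(X)\le1$. Admissibility follows from Lemma 1(2). ∎

For a path $s_0s_1\ldots$ from $\bar s$, we write $X_t=\delta(I,\ell(s_0)\cdots\ell(s_{t-1}))$ from now on.

## B Supplementary Material for Section 4

We first treat the progress condition for an ordinary Markov chain.

**Lemma B.1.** *Let $\hat P$ be a Markov kernel on a measurable space $D$, and let $T\subseteq D$ be measurable. For functions $\hat V,\hat R$ with values in $[0,\infty)$ and a nonincreasing $\eta\colon[0,\infty)\to(0,1]$, consider the inequalities*
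$$\hat P\hat V\le\hat V,\qquad \hat P\hat R+\eta(\hat V)\le\hat R.\tag{1}$$

1. *If (1) holds on $D\setminus T$, then $T$ is reached almost surely from every point.*
2. *Suppose $T$ is reached almost surely from every point, and let $D_0\subseteq D$ be finite and nonempty. Then there is a measurable $D'\supseteq D_0$ with $\hat P(d,D')=1$ for all $d\in D'$, together with $\hat V,\hat R$ on $D'$ and $\eta$ that satisfy (1) on $D'\setminus T$.*

*Proof.* Let $d_0d_1\ldots$ be the random path and $\tau\ge0$ the hitting time of $T$.

(1) The process $\hat V(d_{\min(t,\tau)})$ is a nonnegative supermartingale, so it is almost surely bounded. Hence, on almost every path, the numbers $\eta(\hat V(d_t))$ for $t<\tau$ have a positive lower bound. Their sum has expectation at most $\hat R(d_0)<\infty$. Therefore $\tau<\infty$ almost surely.

(2) Let $A_N=\{d\mid\Pr_d(\tau>N)>1/2\}$. These sets are disjoint from $T$ and decrease to $\emptyset$. Let $h_N(d)$ be the probability of visiting $A_N$ at some time $t<\tau$. Then $h_N=1$ on $A_N$, and $\hat Ph_N\le h_N$ outside $T$. Almost every path visits only finitely many points before $\tau$, so $h_N\downarrow0$ pointwise.

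Let $\mu$ be the average of the Dirac measures of the points of $D_0$, and put $\mu^*=\sum_{t\geq 0}2^{-t-1}\mu\hat P^t$. Choose $1\le N_1<N_2<\cdots$ with $\int h_{N_j}\,d\mu^*\le2^{-j}$, and set
$$\hat V=\sum_{j\ge1}h_{N_j}.$$
This function satisfies $\hat P\hat V\le\hat V$ outside $T$ and is finite $\mu^*$-almost everywhere. Let $D'$ be the set of points from which, almost surely, $\hat V(d_t)$ is finite for all $t\ge0$. It is measurable, contains $D_0$, and is left with probability $0$.

The expected number of times $t<\tau$ with $d_t\notin A_N$ is at most $2N$. To see this, cover these times greedily by disjoint intervals of $N$ steps, each starting at such a time. By the definition of $A_N$, each interval is the last one with conditional probability at least $1/2$.

Put $\eta(r)=2^{-j}/N_j$ for $j-1\le r<j$, and on $D'$ define
$$\hat R(d)=\mathbb E_d\sum_{t<\tau}\eta(\hat V(d_t)).$$
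Since $\hat V\ge j$ on $A_{N_j}$, every point with $\hat V<j$ lies outside $A_{N_j}$. Thus $\hat R\le\sum_j2N_j\cdot2^{-j}/N_j=2$. The Markov property gives $\hat R=\eta(\hat V)+\hat P\hat R$ on $D'\setminus T$. ∎

**Proof of Theorem 1.** Let $x$ satisfy (L1) and (L2). Every state of $\mathcal A$ lies in a reachable set, so $x\le1$ and $Bx\le n$. The *spine* of $x$ is the Markov kernel $\hat P$ on $D=\{(s,q)\mid x(s,q)>0\}$ defined by
$$\hat Pg=\frac{B(xg)}{Bx},$$
where $xg$ is taken to be $0$ outside $D$. The denominator is positive on $D$ by (L2). Put $T=D\cap(S\times F)$.

*Soundness.* Let $\lambda'=x(\bar s,I)$. We may assume $\lambda'>0$. For every $g\ge0$, we have on $D$
$$\hat P(g/x)\le\frac{Bg}{Bx}\le\frac{Bg}{x}.$$
By (L3), the functions $\hat V=V/x$ and $\hat R=R/x$ therefore satisfy (1) on $D\setminus T$. By Lemma B.1, the spine reaches $T$ almost surely from every point. By the Markov property, it visits $T$ infinitely often almost surely.

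Start the spine in $(\bar s,q)$ with probability $x(\bar s,q)/\lambda'$, for $q\in I$. Let $\nu$ be the law of its first component. The second component is almost surely an accepting run on the word generated by the first. Hence $\nu$ gives probability $1$ to the accepted paths.

Let $E$ be an event that depends only on $s_0,\dots,s_t$. In the following, the sums range over the runs $q_0\ldots q_t$ from $I$ with $(s_i,q_i)\in D$ for all $i\le t$:
$$\begin{aligned}\lambda'\nu(E)&=\mathbb E_{\bar s}\Bigl[\mathbf 1_E\sum x(s_0,q_0)\prod_{i<t}\frac{x(s_{i+1},q_{i+1})}{Bx(s_i,q_i)}\Bigr]\\&\le\mathbb E_{\bar s}\Bigl[\mathbf 1_E\sum x(s_t,q_t)\Bigr]\ \le\ \mathbb E_{\bar s}\bigl[\mathbf 1_E\,x(s_t,X_t)\bigr]\ \le\ \Pr\nolimits_{\bar s}(E).\end{aligned}$$
The three inequalities use (L2), Lemma 1(1) and (L1), respectively. By the monotone class theorem, $\lambda'\nu\le\Pr_{\bar s}$ holds for all events. Applied to the accepted paths, this gives $\lambda\le\lambda'\le\Pr_{\mathcal C}(\mathcal A)$. Since the spine stays in $D$, it also proves Remark 1.

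*Completeness.* If $\Pr_{\mathcal C}(\mathcal A)=0$, take $x=V=R=0$. Otherwise, observe that $v(s,\cdot)=\mathbb E_s[\mathbf 1_{Y(w)}]$ lies in $K$. It remains in $K$ when some coordinates are set to zero, by Definition 1(1).

Consider the spine of $v$, started in $(s,q)\in D$. Since $Bv=v$, the probability that it avoids $T$ up to time $t$ is
$$\frac1{v(s,q)}\,\mathbb E_s\Bigl[\sum v(s_t,q_t)\Bigr],$$
where the sum ranges over the runs $q=q_0,\dots,q_t$ that avoid $F$. By the Markov property and the uniqueness of accepting runs, the expectation is the probability that there is an accepting run from $q$ that avoids $F$ up to time $t$. This tends to $0$. Hence the spine reaches $T$ almost surely from every point.

Apply Lemma B.1(2) with $D_0=D\cap(\{\bar s\}\times I)$. On $D'$, put $x=v$, $V=v\hat V$ and $R=v\hat R$. Outside $D'$, let all three functions be $0$. Then (L1) holds and $x(\bar s,I)=\Pr_{\mathcal C}(\mathcal A)$. Since the spine almost surely does not leave $D'$, we have on $D'$
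$$Bx=x,\qquad BV=x\,\hat P\hat V,\qquad BR=x\,\hat P\hat R.$$
This yields (L2) and (L3).

If $S$ is finite, the expected hitting time of $T$ in the spine is finite. We can then take it as $\hat R$, with $D'=D$, $\hat V=0$ and $\eta\equiv1$. ∎

## C Supplementary Material for Section 5

**Proof of Theorem 2.**

*Soundness.* Almost surely $s_t\in S_t$ for all $t$. Each $q\in X_t$ is reached by a unique run and so has a unique status $a_t(q)$. Define
$$Z_t=x(s_t,X_t),\qquad \Psi_t=\sum_{q\in X_t}\Phi_t(s_t,q,a_t(q))(\mathbf 1_{X_t}),\qquad k_t=\sum_{q\in X_t}\mathrm{pay}_t(a_t(q)).$$
The set $X_{t+1}$ is the disjoint union of the sets $\delta(q,\ell(s_t))$ for $q\in X_t$. By (U1), $Z_t$ is therefore a supermartingale with values in $[0,1]$. Let $Z_\infty$ be its almost sure limit.

Since $X_t$ is a clique, (U2) gives $\Psi_t\ge0$. Evaluate (U3) at $\mathbf 1_{X_t}$, sum over $q\in X_t$ and use Lemma 1(3). This gives
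$$\mathbb E[\Psi_{t+1}\mid s_0,\dots,s_t]\le\Psi_t-k_t(1-Z_t).$$
Thus $\sum_tk_t(1-Z_t)$ has expectation at most $\Psi_0$ and is almost surely finite. On an accepted path, $k_t\ge1$ infinitely often. Hence $Z_\infty=1$ on almost all accepted paths, and
$$\Pr\nolimits_{\mathcal C}(\mathcal A)\le\mathbb E[Z_\infty]\le Z_0\le\lambda.$$

*Completeness.* We take $x=v$, which satisfies (U1), and construct the other components in turn.

**The ticks.** Fix a time $t$ and a state $q$, and consider the runs that start in $q$ at time $t$ on the random path from $\bar s$. At most $n$ of these runs are infinite. Indeed, $n+1$ infinite runs would have pairwise distinct prefixes of some common length. Two of the prefixes would end in the same state, contradicting Lemma 1(1).

Consider the following events.

- $J(t,q,j)$: none of the runs is accepting, and some infinite run visits $F$ at a time $\ge j$.
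- $H(t,q,j,l)$, for $t\le j<l$: some run reaches time $l$, although its prefix up to time $j$ has no infinite extension.

As there are finitely many infinite runs, $J(t,q,j)$ decreases to $\emptyset$ as $j\to\infty$. By König's lemma, $H(t,q,j,l)$ decreases to $\emptyset$ as $l\to\infty$. We can thus choose ticks $t_0<t_1<\cdots$ successively such that, for all $q$,
$$\Pr\bigl(J(t,q,t_i)\bigr)\le2^{-i}\quad(t\le i),\qquad \Pr\bigl(H(t,q,t_i,t_{i+1})\bigr)\le2^{-i}\quad(t\le t_i).\tag{2}$$

**The invariant.** For a word $w$ read from time $t$ on, let $N_{t,q,a}(w)$ be the total number of payments in the tree of runs that start in $q$ with status $a$. Each finite run is counted once if it pays at its last position. Then
$$N_{t,q,a}(\sigma w')=\mathrm{pay}_t(a)+\sum_{q'\in\delta(q,\sigma)}N_{t+1,q',\mathrm{next}_t(q,a)}(w').\tag{3}$$
Let $\bar N_{t,q,a}(w)$ equal $N_{t,q,a}(w)$ if $w\notin L_q$, and $0$ if $w\in L_q$. Put $c_t(s,q,a)=\mathbb E_s[\bar N_{t,q,a}]$. We claim that
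$$\mathbb E_{\bar s}[c_t(s_t,q,a)]<\infty\qquad\text{for all }t,q,a.\tag{4}$$

At each tick, at most $n$ runs pay. Let $i\ge t$, so that $t_i\ge t$. A run that pays at $t_{i+2}$ had status $1$ at $t_{i+1}$, and therefore visited $F$ during $[t_i,t_{i+1})$. Its prefix up to $t_{i+1}$ either has an infinite extension or has none. If the word is not accepted from $q$, then $J(t,q,t_i)$ occurs in the first case and $H(t,q,t_{i+1},t_{i+2})$ in the second. By (2), the tick $t_{i+2}$ contributes at most $2n\cdot2^{-i}$ to (4). The finitely many earlier ticks contribute at most $n$ each. This proves (4).

Let $S_t$ consist of the states $s$ with $\mathbb E_s[c_{t+j}(s_j,q,a)]<\infty$ for all $j\ge0$, $q$ and $a$. By (4), $\bar s\in S_0$. By the Markov property, $P(s,S_{t+1})=1$ for $s\in S_t$.

**The forms.** Let $f_w(z)=1-\langle\mathbf 1_{Y(w)},z\rangle$. For $s\in S_t$, define
$$\Phi_t(s,q,a)=\mathbb E_s\bigl[\bar N_{t,q,a}(w)\,f_w\bigr].$$
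Its coefficients are bounded in absolute value by $c_t(s,q,a)$, so all integrals in Definition 3 converge absolutely. Let $f_w^q$ be the restriction of $f_w$ to $q$. There are two cases.

- If $w\in L_q$, then $Y(w)$ contains $q$ and no neighbor of $q$. Hence $f_w^q=0$.
- If $w\notin L_q$, then $f_w^q=1-\langle\mathbf 1_Y,z\rangle$, where $Y$ is the stable set of neighbors of $q$ in $Y(w)$.

The weight $\bar N_{t,q,a}(w)$ vanishes in the first case. Thus (U2) follows from the second case and the convexity of $\mathsf{TH}$.

For (U3), write $w=\sigma w'$ with $\sigma=\ell(s)$, and put $a'=\mathrm{next}_t(q,a)$. Lemma 1(3) gives $f_{w'}(zM_\sigma)=f_w(z)$. Moreover, $1-\langle v(s,\cdot),z\rangle=\mathbb E_s[f_w(z)]$. By the Markov property, the restriction to $q$ of the form in (U3) is therefore
$$\mathbb E_s\Bigl[\Bigl(\bar N_{t,q,a}(w)-\sum_{q'\in\delta(q,\sigma)}\bar N_{t+1,q',a'}(w')-\mathrm{pay}_t(a)\Bigr)f_w^q\Bigr].$$
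All terms inside the expectation are almost surely finite. If $w\in L_q$, then $f_w^q=0$. If $w\notin L_q$, then $w'\notin L_{q'}$ for all $q'\in\delta(q,\sigma)$, and the bracket vanishes by (3). So the restriction is the zero form, and (U3) holds. ∎

## D Supplementary Material for Section 6

**Proof of Theorem 3.** In the tableau automaton, a word is accepted from an atom $A$ exactly if $A$ is the truth assignment that the word induces [5, Ch. 5]. An accepting run therefore passes through the atoms of the suffixes of the word. The counter is updated deterministically and does not affect the language of a state. Thus $\mathcal A_\varphi$ is unambiguous. As in Section 2, we delete states that are unreachable or have empty language.

All states in $Y(w)$ have the same atom, so the indicator vectors of its subsets belong to the convex set $K_\varphi$. Two states with the same atom have the same nonempty language. By Lemma 1(2), a reachable set $X$ thus contains at most one state per atom. This gives $x(X)\le1$ for all $x\in K_\varphi$.

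Lower bounds are now certified by Theorem 1. The upper bound $\lambda$ is certified as the lower bound $1-\lambda$ for $\neg\varphi$. ∎

**Proof of Theorem 4.** We use three standard facts about semialgebraic sets [10].

- A semialgebraic family of nonempty sets has a semialgebraic choice function.
- A semialgebraic map on an open subset of $\mathbb R^j$ is continuous outside a semialgebraic set of dimension less than $j$.
- A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

Let $\Sigma=2^{\{a_1,\dots,a_k\}}$. Let $\Delta$ be the set of distributions on $\Sigma$ with full support. It is an open subset of an affine space of dimension $e=2^k-1$.

For $\alpha,\mu\in\Delta$, define a chain $\mathcal C(\alpha,\mu)$ as follows. From $\bar s$ it moves to $u_\sigma$ with probability $\alpha(\sigma)$. Each $u_\sigma$ moves to a common state $o$. From $o$ the chain moves to an absorbing state $w_\sigma$ with probability $\mu(\sigma)$. The states $u_\sigma$ and $w_\sigma$ are labeled $\sigma$, and $\bar s$ and $o$ are labeled $\emptyset$. The probability of $\varphi_k$ is $\langle\alpha,\mu\rangle$.

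Suppose a sound and $\varepsilon$-complete rule has dimension $d<e$. For $\mu\in\Delta$ and $0<\varepsilon<2^{-k}$, the chain $\mathcal C(\mu,\mu)$ has a certificate for $\langle\mu,\mu\rangle-\varepsilon$. These certificates form a semialgebraic family in $(\mu,\varepsilon)$. Choose one semialgebraically, and let $g(\mu,\varepsilon)\in\mathbb R^d$ be its value at $o$.

Assume $g(\mu,\varepsilon)=g(\mu',\varepsilon)$. Use the certificate for $\mu$ on $\bar s$ and the states $u_\sigma$, and the certificate for $\mu'$ on $o$ and the states $w_\sigma$. The result satisfies all constraints on $\mathcal C(\mu,\mu')$. Soundness gives $\langle\mu,\mu'\rangle\ge\langle\mu,\mu\rangle-\varepsilon$. Adding the symmetric inequality, we obtain
$$\|\mu-\mu'\|^2\le2\varepsilon.\tag{5}$$

The map $g$ is continuous outside a semialgebraic set $Z\subseteq\Delta\times(0,2^{-k})$ of dimension at most $e$. The set $\overline Z\cap(\Delta\times\{0\})$ lies in $\overline Z\setminus Z$, so it has dimension less than $e$. Hence there is $\mu_0\in\Delta$ with $(\mu_0,0)\notin\overline Z$.

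For some $r>0$ and all sufficiently small $\varepsilon>0$, the map $g(\cdot,\varepsilon)$ is therefore continuous on the sphere of radius $r$ around $\mu_0$, and this sphere lies in $\Delta$. Take such an $\varepsilon<2r^2$. The sphere has dimension $e-1\ge d$. By the Borsuk–Ulam theorem, it contains antipodal points $\mu,\mu'$ with the same image. Then $\|\mu-\mu'\|^2=4r^2>2\varepsilon$, contradicting (5). ∎

## E Supplementary Material for Section 7

**Proof of Theorem 5.** A strongly connected component (SCC) $D$ of the graph of $B$ is *recurrent* if $B_D$ has spectral radius $1$, and *accepting* if it meets $S\times F$. We use the following results of [6], which are also summarized in [18, Sect. 3].

- Every SCC has spectral radius at most $1$, and $v=0$ on recurrent SCCs that are not accepting.
- Every accepting recurrent SCC contains a *cut*. This is a set $\{s\}\times X$ with $v(s,X)=1$ and $X\subseteq\delta(q,u)$ for some $q$ and $u$.
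- The vector $v$, the recurrent SCCs and one cut for each accepting recurrent SCC can be computed in polynomial time.

(1) We prove $v\le x$ by induction over the SCCs, starting from the bottom. Let $D$ be an SCC such that $v\le x$ holds strictly below $D$.

If $D$ is not recurrent, then $(x-v)_D\ge B_D(x-v)_D$. The claim follows because $(\mathrm{Id}-B_D)^{-1}$ is nonnegative. If $D$ is recurrent and not accepting, then $v_D=0$.

Let $D$ be recurrent and accepting. It lies in a single level set of $\rho$. This level set does not satisfy the first alternative of Definition 5. It does not satisfy the second either, which forces a spectral radius below $1$. So it satisfies the third, and being strongly connected, it equals $D$.

We have $B_Dx_D\le x_D$ and $B_Dv_D\le v_D$. Multiplying by a positive left eigenvector of $B_D$ for the eigenvalue $1$ shows that both are equalities. By the Perron–Frobenius theorem, $x_D$ and $v_D$ are multiples of the same positive vector. The clique $X$ of the certificate satisfies $x(s,X)\ge1\ge v(s,X)$, where the second inequality follows from Lemma 1(2). Hence $x_D\ge v_D$.

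(2) For the upper certificate, take $x=v$ and let the level sets of $\rho$ be the SCCs. For an SCC that is not recurrent, take $W=(\mathrm{Id}-B_D)^{-1}\mathbf 1$. For an accepting recurrent SCC, take a cut. Its set $X$ is contained in a reachable set and is thus a clique. The remaining SCCs satisfy the first alternative.

For the lower certificate, take $x=v$. Let $R$ solve $R=v+BR$ on the pairs $(s,q)$ with $v(s,q)>0$ and $q\notin F$, with $R=0$ elsewhere. After division by $v$, this is the system for the expected hitting time of $T$ in the spine. By the proof of Theorem 1, it has a unique solution, which is nonnegative.

For membership in $\mathsf{TH}$, take $\Gamma^s_{pq}=\Pr_s(L_p\cap L_q)$. The block matrix in the definition of $\mathsf{TH}$ is then the second-moment matrix of the random vector $(1,\mathbf 1_{Y(w)})$, so it has the required properties. The standard intersection construction gives a UBA with $2n^2$ states for $L_p\cap L_q$. Thus $\Gamma^s$ is computable in polynomial time.

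(3) The linear inequalities and ranks are checked in a constant number of passes over the at most $mn^2$ edges of the product. Checking the cliques takes $O(|S|n^2)$ steps in total. Each of the $|S|$ semidefinite conditions is checked by symmetric Gaussian elimination with $O(n^3)$ operations. ∎

**Proof of Theorem 6.** We use the decomposition of pushdown paths from [11, 12]. A path from a head $h$ *diverges* if it never empties the stack. Let $d(h)$ be the probability of divergence, so that $d(h_0)=1$.

The first *segment* of a diverging path is defined as follows. If the first step increases the stack height and the path later returns to the original height, the segment ends at the first such return. Otherwise it consists of the first step. In both cases, the rest of the path is a diverging path from the new head, once any symbol below that head is ignored.

Let $m(h,u,h')$ be the total probability of the finite paths of these two shapes that lead from $h$ to the head $h'$ and generate $u\in\Sigma^+$. The label of the last configuration is not included in $u$. The probability that the first $t$ segments of a path from $h_0$ have words and heads $u_1,h_1,\dots,u_t,h_t$ is
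$$d(h_t)\prod_{i=1}^t m(h_{i-1},u_i,h_i).\tag{6}$$

Let $M_u$ be the product of the transition matrices along $u$. It is a $0/1$ matrix by Lemma 1(1). Define a matrix $\tilde B$ on pairs $(h,q)$ by the blocks
$$\tilde B_{h,h'}=\sum_u m(h,u,h')\,M_u .$$
Define $\tilde B^\circ$ in the same way after setting the rows of $F$ to zero in each $M_\sigma$. An *edge* is a positive entry of $\tilde B$. It is *accepting* if the corresponding entry of $\tilde B-\tilde B^\circ$ is positive.

**Claim.** *$\Pr_{\mathcal C}(\mathcal A)$ is the maximum of $x(h_0,I)$ over the vectors $x$ such that*

- *$x(h,\cdot)\in d(h)\cdot\mathsf{TH}$ for all $h$,*
- *$x\le\tilde Bx$, and*
- *from every pair in the support of $x$, some path within the support contains an accepting edge.*

The vector $x(h,q)=\Pr_h(\text{the path diverges and its word is in }L_q)$ satisfies the first two conditions by Lemmas 1 and 2. Suppose $x(h,q)>0$. Every accepting run visits $F$ during some segment. By countable additivity, there are a finite sequence of segments and a run on it that visits $F$, which together have an accepting continuation with positive probability. They give the path required in the third condition. So the value $\Pr_{\mathcal C}(\mathcal A)$ is attained.

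Conversely, let $x$ satisfy the three conditions, with $\lambda'=x(h_0,I)>0$. Define a spine on the support of $x$ that starts in $(h_0,q)$ with probability $x(h_0,q)/\lambda'$, for $q\in I$. From $(h,q)$ it chooses $(u,h',q')$ with $q'\in\delta(q,u)$ with probability
$$\frac{m(h,u,h')\,x(h',q')}{(\tilde Bx)(h,q)}.$$
The support is finite. By the third condition, the generated run therefore visits $F$ infinitely often almost surely.

Let $\nu$ be the law of the generated sequence of words and heads. As in the proof of Theorem 1,
$$\lambda'\,\nu(u_1,h_1,\dots,u_t,h_t)\le x\bigl(h_t,\delta(I,u_1\cdots u_t)\bigr)\prod_{i=1}^t m(h_{i-1},u_i,h_i).$$
By the first condition, the right-hand side is at most (6). Hence $\lambda'\nu$ is dominated by the true law of the segments, and $\lambda'\le\Pr_{\mathcal C}(\mathcal A)$. This proves the claim.

It remains to define $\tilde B$, $\tilde B^\circ$ and $d$ over the reals. Let $T_{h,p}$ be the sum of the matrices $M_u$ over all paths from $h$ that empty the stack in control state $p$, weighted by their probabilities. Its entries are at most $1$. Decomposing these paths by their first rule shows that the matrices $T_{h,p}$ are the least nonnegative solution of
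$$T_{h,p}=M_{\ell(h)}\Bigl(\pi(h\to p)\,\mathrm{Id}+\sum_g\pi(h\to g)\,T_{g,p}+\sum_{g,Z,r}\pi(h\to gZ)\,T_{g,r}\,T_{rZ,p}\Bigr).$$
Here $g$ ranges over heads, $Z$ over stack symbols and $r$ over control states. For $h'=rZ$, we have
$$\tilde B_{h,h'}=M_{\ell(h)}\Bigl(\bigl(\pi(h\to h')+\sum_{Z'}\pi(h\to h'Z')\bigr)\mathrm{Id}+\sum_g\pi(h\to gZ)\,T_{g,r}\Bigr).$$
The same equations with the modified matrices define $\tilde B^\circ$. If all matrices are replaced by the scalar $1$, the first system defines the termination probabilities, and hence $d$.

Being the least nonnegative solution of a polynomial system is expressed by a universal formula. The conditions of the claim are existential: positive semidefiniteness is witnessed by a factorization $CC^\top$, and the third condition by real-valued ranks. Hence both $\Pr_{\mathcal C}(\mathcal A)\ge\lambda$ and $\Pr_{\mathcal C}(\mathcal A)>\lambda$ are expressed by $\exists\forall$-sentences of polynomial size. Sentences over the reals with a fixed number of quantifier alternations are decidable in polynomial space [26]. ∎
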